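# Working Paper: When Is Least Squares Admissible under Cluster Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian models of population sampling reproduce ordinary least squares (OLS) in large samples, whether the sampled units are rows or clusters. We ask whether OLS is itself a Bayes rule, or at least admissible. Suppose that whole clusters are drawn independently, with unknown proportions, from a known finite list of clusters with full-rank designs, and that the population regression vector is estimated under squared error. If the clusters' Gram matrices are proportional, OLS is admissible. We show that in every other case, for almost every choice of the listed outcomes, OLS is inadmissible at all sufficiently large sample sizes. Two coefficients suffice, and the domination persists when the clusters are only known to lie near the listed values.

A second result concerns bounded populations with continuous outcomes, in which two possible designs, of any rank, have the same row space but non-proportional Gram matrices. Consider a prior under which the coefficients have a finite mean. If its posterior mean is the OLS or a ridge estimator at even one sample size, beyond a threshold depending only on the number of coefficients, then it is concentrated on a fixed, closed, nowhere dense set of populations. The risk improvement that we prove is of second order and does not affect the asymptotic validity of cluster-robust intervals.

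---

Lewis (2022) gives a Bayesian account of robust regression in which the sampling design decides how to cluster. A population is a finite list of units with unknown proportions, a unit is either a row or a block of rows, and the estimand is the population least squares coefficient. In both cases the posterior is asymptotically Gaussian around OLS, with the appropriate sandwich covariance. The same notation and proof serve for rows and blocks.

Asymptotic agreement leaves a gap for someone who reports OLS and wants it to express a coherent belief. Is there a prior on the population for which OLS, or its regularized version, *is* the posterior mean? If not, is another estimator better whatever the proportions? For these questions rows and blocks turn out to differ.

Our main result is the following dichotomy. For a finite list of full-rank clusters $(y_j,X_j)$ with almost any outcomes,

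$$\text{OLS is admissible for infinitely many sample sizes}\iff X_1^\top X_1,\dots,X_M^\top X_M\text{ are proportional.}$$

Informally, each coefficient asks the prior to be invariant under a certain flow on the space of populations. When the Gram matrices are not proportional, these demands conflict, and the conflict can be turned into a better estimator.

We first fix notation, give an example and state the results. Section 1 reviews earlier work, including the cases where OLS is known to behave well. Section 2 derives a risk identity, and Sections 3 and 4 use it to prove the two theorems.

## 0.1 Notation and Aims

### 0.1.1 Clusters, populations and risk

A cluster is $z=(y,X)$, where the design $X$ has $k$ columns. Write $A=X^\top X$ and $b=X^\top y$. The *frame* $\mathcal Z$ is the set of possible clusters. A population is a distribution $P$ on $\mathcal Z$ for which $H=P[A]$ is positive definite, where $P[\cdot]$ denotes expectation. Its regression vector and scores are

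$$\beta(P)=H^{-1}P[b],\qquad s(z)=b-A\beta(P),\qquad\text{so that } P[s]=0.$$

On a finite frame $z_1,\dots,z_M$, a population is a vector of proportions $\theta$ in the closed simplex $\Sigma$. We then write $A_j,b_j,s_j$, and $\beta_j=A_j^{-1}b_j$.

We observe $n$ independent clusters from $P$ and stack them as $(\mathbf y,\mathbf X)$. OLS is $\hat\beta=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y$. Given $A_0\succeq0$ and $b_0$, the ridge estimator solves

$$(A_0+\mathbf X^\top\mathbf X)\,\delta=b_0+\mathbf X^\top\mathbf y.\tag{1}$$

The risk of an estimator is $\operatorname{Risk}(\delta,P)=\mathbb E_P\|\delta-\beta(P)\|^2$. An estimator is admissible if no other has risk at least as small everywhere and smaller somewhere. Any other fixed positive definite quadratic loss reduces to this one by a linear change of regressors.

### 0.1.2 When unequal designs matter

Regress an outcome on indicators of treatment and control, in clusters of three people. A cluster of type 1 has one treated member, and all its outcomes are 0. A cluster of type 2 has two treated members, and all its outcomes are 1. If $\theta$ is the proportion of type 2, then

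$$\beta(\theta)=\Big(\frac{2\theta}{1+\theta},\ \frac{\theta}{2-\theta}\Big).$$

Take $n=3$ and define $\delta$ as follows.

| Type 2 clusters sampled | OLS | $\delta$ |
|---|---|---|
| 0 | (0, 0) | (0, 0) |
| 1 | (0.5, 0.2) | (0.472, 0.255) |
| 2 | (0.8, 0.5) | (0.745, 0.528) |
| 3 | (1, 1) | (1, 1) |

Expanding the squares gives

$$\operatorname{Risk}(\delta,\theta)-\operatorname{Risk}(\hat\beta,\theta)=3\theta(1-\theta)\Big[0.003809-\frac{0.012}{(1+\theta)(2-\theta)}\Big].$$

This is negative for $0<\theta<1$, because $(1+\theta)(2-\theta)\le 9/4$. Yet each coordinate of OLS is a ratio estimator, and is admissible on its own by Theorem 1(a) with $k=1$. The example is therefore a Stein phenomenon in two dimensions.

### 0.1.3 Results

**Theorem 1.** *Fix designs $X_1,\dots,X_M$ of full column rank.*

*(a) If $A_1,\dots,A_M$ are proportional, OLS is admissible on the frame $\{(y_j,X_j)\}$ for all outcomes and all $n$.*

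*(b) Otherwise there is an open set of outcomes $(y_1,\dots,y_M)$, with Lebesgue-null complement, on which the following holds. There are $c>0$, $n_1$, a monomial $\theta^a=\prod_j\theta_j^{a_j}$ and estimators $\delta_n$ such that*

$$\operatorname{Risk}(\delta_n,\theta)\le\operatorname{Risk}(\hat\beta,\theta)-c\,n^{-2}\theta^a\qquad\text{for all }\theta\in\Sigma\text{ and }n\ge n_1.\tag{2}$$

*Moreover, the $z_j$ have disjoint neighborhoods such that (2) holds for every population on their union, with $\theta_j$ the mass of the $j$th neighborhood.*

For the second theorem, let $\mathcal Z$ be any compact frame with bounded cluster sizes. Give its set $\mathcal P$ of populations, assumed nonempty, the weak topology. We need one condition.

**(C)** Two designs $X,X'$ have the same row space and non-proportional Gram matrices $A,A'$. Each occurs in $\mathcal Z$ with every outcome vector in some nonempty open set.

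For instance, the design part of (C) holds for pairs of individuals in a regression on an intercept and a regressor taking at least three values, if any two values can be paired.

**Theorem 2.** *Under (C), there are an integer $n_0$ depending only on $k$, and a closed nowhere dense set $\mathcal N\subset\mathcal P$ depending only on $\mathcal Z$, with the following property. Let $\Pi$ be a prior on $\mathcal P$ with $\int\|\beta\|\,d\Pi<\infty$. Suppose that, for some $(A_0,b_0)$ and some $n\ge n_0$, the posterior mean of $\beta$ solves (1) almost surely under the prior predictive distribution. Then $\Pi(\mathcal N)=1$.*

The posterior of such a prior never leaves $\mathcal N$. It is therefore inconsistent for $P$ on an open dense set of populations.

# 1 Review of least squares as a Bayes rule

## 1.1 Approximate agreement

For Dirichlet priors, Poirier (2011) and Karabatsos (2016) obtain weighted least squares and ridge formulas for the posterior mean by Taylor approximation. Lewis (2022) treats the Finite Dirichlet Process and includes clusters, asymptotically. Agnoletto, Rigon and Dunson (2026) obtain an exact ridge mean from a martingale posterior. Their construction has a linear conditional mean and is not exchangeable in general.

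Our question is an exact counterpart of the search for moment matching priors, whose posterior means agree with maximum likelihood to higher order (Ghosh and Liu, 2011). Yoshioka and Tanaka (2025) express such matching conditions through Lie derivatives.

## 1.2 Exact agreement

Two cases follow quickly from known ideas, and we record them for contrast. Suppose that $\rho(\theta)$ and $\rho(\theta)\beta(\theta)$ are both linear combinations of products of $d$ distinct proportions. This happens in two situations:

- If $A_j=w_jB$ for all $j$, take $\rho=\sum_j\theta_jw_j$.
- If every $A_j$ has rank one, as when rows are sampled, take $\rho=\det H$ and use the Cauchy–Binet formula. This is the algebra behind the weighted resampling identities of Wu (1986).

Under $\operatorname{Dir}(\alpha)$, such a product has mean equal to the corresponding product of the $\alpha_j$, times a constant depending only on $d$ and $\sum_j\alpha_j$. So the mean of $\beta$ under the law proportional to $\rho\cdot\operatorname{Dir}(\alpha)$ is

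$$\Big(\sum_j\alpha_jA_j\Big)^{-1}\sum_j\alpha_jb_j.\tag{3}$$

Updating adds the sample counts to $\alpha$, so this full-support prior has a ridge posterior mean. For proportional full-rank designs, the same calculation works on a compact frame with a Dirichlet process.

*Proof of Theorem 1(a).* We use the stepwise Bayes argument, as in Meeden, Ghosh and Vardeman (1985). Suppose $\delta\ne\hat\beta$ has risk no larger than that of OLS. Among the samples on which they differ, choose one whose set $S$ of distinct types is minimal. For $\theta$ supported on $S$, only samples with type set exactly $S$ contribute to the risk difference.

Integrate that difference over the face $S$ against $\rho(\theta)\prod_{j\in S}\theta_j^{-1}\,d\theta$. By (3), with $\alpha$ the sample counts, each such sample contributes a positive multiple of $\|\delta-\hat\beta\|^2$. The integral is positive, a contradiction. ∎

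## 1.3 Known failures of admissibility

In Gaussian regression, OLS can be improved by shrinkage (Stein, 1956; Baranchik, 1973; Brown, 1990). Reweighting clusters can also help when the linear model is correct (Liang and Zeger, 1986), but it generally changes the estimand when the model is wrong.

Neither mechanism applies directly here, where OLS is the maximum likelihood estimator in an unrestricted multinomial model. That estimator is admissible for the proportions themselves (Alam, 1979), although it can fail to be for nonlinear functions such as the binomial variance (Johnson, 1971; Brown, Chow and Fong, 1992). We know of no earlier admissibility criterion for the regression functional under cluster sampling, and no earlier version of Theorem 2.

# 2 Our approach: a risk identity

For $u\in\mathbb R^k$, tilt a population by its own score: $dP_t\propto\exp\{t\,u^\top s(z)\}\,dP$, with $s$ held at its value under $P$. Define

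$$V_up(P)=\frac{d}{dt}p(P_t)\Big|_{t=0},\qquad D_up=V_up+(u^\top s_0)\,p,\qquad s_0=b_0-A_0\beta(P).$$

We write $V_r,D_r$ when $u$ is the $r$th coordinate vector $u_r$.

Let $U$ be a bounded function of the sample, and let $p(P)=\mathbb E_PU$. Since $P[s]=0$, differentiating the likelihood gives $V_up=\mathbb E_P[U\,u^\top\sum_i s(z_i)]$, where the sum runs over the sample. Hence

$$D_up=\mathbb E_P\Big[U\,u^\top\big\{b_0+\mathbf X^\top\mathbf y-(A_0+\mathbf X^\top\mathbf X)\beta(P)\big\}\Big].\tag{4}$$

This plays the role of Stein's integration by parts. It has two consequences:

- A prior whose posterior mean solves (1) satisfies $\int D_up\,d\Pi=0$.
- Taking $A_0=0$ and $b_0=0$, a vector $p$ with $\sum_rV_rp_r>0$ gives a direction in which to improve OLS.

On a finite frame,

$$V_u=\sum_j(u^\top s_j)\,\theta_j\frac{\partial}{\partial\theta_j}.$$

With full-rank designs, this is a smooth vector field on $\Sigma$, tangent to every face.

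Both proofs use commutators of the $D_u$ to eliminate derivatives until only a multiplication operator remains. We take this idea from the algebraic solution of underdetermined linear differential equations in Gromov (1986, §2.3.8). The passage between priors and improvements is the usual duality of complete class theory (see Brown, 1981). What must be shown is that the multiplication operator is not zero.

# 3 Finite frames

Theorem 1(b) will follow from a statement about priors.

**Proposition 3.** *Let the designs have full rank. Let $a$ be a vector of nonnegative integers such that $A_0=\sum_ja_jA_j$ is not a multiple of any $A_j$, and put $b_0=\sum_ja_jb_j$. For almost every $(b_1,\dots,b_M)$, no probability measure $m$ on $\Sigma$ satisfies*

$$\int D_uq\,dm=0\qquad\text{for all }u\text{ and all polynomials }q.\tag{5}$$

The hypothesis forces $k\ge2$. We suppose that $m$ exists and proceed in four steps.

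1. Reduce to one open face of $\Sigma$, and show that the support of $m$ contains a vertex.
2. Construct an ideal of functions vanishing on the support, and show that if it is nonzero, the support contains no vertex.
3. Show that the ideal is nonzero. This proves the proposition.
4. Convert the proposition into an estimator.

## 3.1 Conditions on the outcomes

Put $s_{ij}=b_i-A_i\beta_j$. Each of the following holds outside a null set.

- **G1.** For each $j$, any $k$ or fewer of the vectors $s_{ij}$, $i\ne j$, are linearly independent.
- **G2.** For each $j$, the numbers $u_1^\top s_{ij}$, $i\ne j$, are linearly independent over $\mathbb Q$.
- **G3.** For each set of more than $k$ types, there are numbers $c_i$ indexed by that set with $\sum c_iA_iu_1=0$ and $\sum c_iu_1^\top b_i\ne0$.
- **G4.** $b_0\ne A_0\beta_j$ for every $j$.

For G1, G2 and G4, fix $b_j$ and note that $s_{ij}$ is a translate of $b_i$. For G3, choose a nonzero $c$ from the designs alone. We discard one further null set in Section 3.4.

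## 3.2 The support contains a vertex

Let $\phi_t$ be the flow of $V_u$, and put

$$G_tq=\exp\Big\{\int_0^tu^\top s_0(\phi_\tau)\,d\tau\Big\}\;q\circ\phi_t .$$

Polynomials are dense in $C^1(\Sigma)$, and $\frac{d}{dt}G_tq=D_uG_tq$. So (5) gives $\int G_tq\,dm=\int q\,dm$, first for $q\in C^1$ and then for bounded Borel $q$.

The flows preserve every open face. The restriction of $m$ to an open face therefore satisfies the same identity, and differentiating it recovers (5) for smooth $q$. We may thus assume that $m$ is concentrated on the open face of one set $S$ of types. Its closed support $Y$ is invariant under all the flows. Taking $q=1$ and using G4 shows that $|S|\ge2$.

Choose a minimal $S_1\subseteq S$ whose open face meets $Y$. The intersection $Y_1$ is compact and invariant. There are two ways in which $S_1$ could fail to be a single type.

*Suppose $2\le|S_1|\le k+1$.* Maximize $\theta_j$ over $Y_1$, for some $j\in S_1$. At the maximum, $V_u\theta_j=\theta_ju^\top s_j=0$ for all $u$, so $\beta=\beta_j$. The normal equations then read $\sum_{i\in S_1\setminus\{j\}}\theta_is_{ij}=0$, contrary to G1.

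*Suppose $|S_1|>k+1$.* By G3, $V_1\sum_{i\in S_1}c_i\log\theta_i$ is a nonzero constant. This is impossible at a maximum of $\sum c_i\log\theta_i$ on $Y_1$.

Hence **$Y$ contains a vertex.**

## 3.3 An ideal that keeps the support away from the vertices

Let $R$ be the ring of functions on the closed face generated by the $\theta_i$ and $1/\det H$. It is a Noetherian domain. Let $\mathcal M$ consist of all finite sums $Z\circ f$, where $Z$ lies in the Lie algebra generated by the $D_u$, and $f\in R$ acts by multiplication. Then $\mathcal M$ is a right $R$-module. It is stable under commutation with $D_u$, since

$$[D_u,Z\circ f]=[D_u,Z]\circ f+Z\circ(V_uf).$$

Every $L\in\mathcal M$ is a sum of compositions whose leftmost factor is some $D_u$. Thus

$$\int Lq\,dm=0\qquad(L\in\mathcal M,\ q\in R).\tag{6}$$

Let $\mathcal I=\mathcal M\cap R$ be the ideal of multiplication operators in $\mathcal M$.

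**Passing to power series.** Fix any $j\in S$ and put $S'=S\setminus\{j\}$. Use the coordinates $\theta_i$, $i\in S'$, and write $\partial_i=\theta_i\,\partial/\partial\theta_i$, so that

$$D_u=\sum_{i\in S'}(u^\top s_i)\,\partial_i+u^\top s_0 .$$

Then $\mathcal M$ lies in the free right $R$-module $\mathcal L$ with basis $1$ and the $\partial_i$. Let $\hat R$ be the ring of formal power series at vertex $j$, with maximal ideal $\mathfrak m$. Put $\hat{\mathcal L}=\mathcal L\hat R$ and $\hat{\mathcal M}=\mathcal M\hat R$. We use three standard facts about completions of Noetherian rings (Matsumura, 1986, §§7–8).

- **F1.** Extension to $\hat R$ commutes with the intersection of two submodules. Thus $\hat{\mathcal M}\cap\hat R=\mathcal I\hat R$.
- **F2.** Submodules of $\hat{\mathcal L}$ are closed in the $\mathfrak m$-adic topology.
- **F3.** If $f\in R$ lies in $\mathcal I\hat R$, then $gf\in\mathcal I$ for some $g\in R$ that is nonzero at the vertex.

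**Linearizing $D_1$.** We follow Poincaré's formal linearization. For $i\in S'\cup\{0\}$, let $\mu_i$ be the value of $u_1^\top s_i$ at the vertex, and write $\mu=(\mu_i)_{i\in S'}$. By G2, the numbers $\mu\cdot N$ are distinct for distinct multi-indices $N$.

Since $V_1\theta^N=(\mu\cdot N)\theta^N+{}$terms of higher degree, $V_1$ is bijective on $\mathfrak m$. Solve $V_1h_i=\mu_i-u_1^\top s_i$ with $h_i\in\mathfrak m$, for $i\in S'\cup\{0\}$. For $i\in S'$, set

$$t_i=\theta_ie^{h_i},\qquad\tilde\partial_i=e^{h_0}\circ t_i\frac{\partial}{\partial t_i}\circ e^{-h_0}.$$

The $\tilde\partial_i$ commute, they agree with the $\partial_i$ modulo $\hat{\mathcal L}\mathfrak m$, and $D_1=\sum_i\mu_i\tilde\partial_i+\mu_0$.

Every $L\in\hat{\mathcal L}$ has an expansion $\sum_NL_N\circ t^N$, where each $L_N$ is a real linear combination of $1$ and the $\tilde\partial_i$. Commutation with $D_1$ multiplies the $N$th term by $\mu\cdot N$. A suitable polynomial in this operation isolates any one term modulo any prescribed power of $\mathfrak m$. By F2,

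$$L\in\hat{\mathcal M}\quad\Longrightarrow\quad L_N\circ t^N\in\hat{\mathcal M}\ \text{ for every }N.\tag{7}$$

**If the ideal is nonzero.** Apply (7) to a nonzero element of $\mathcal I$. Some $t^N$, and hence $\theta^N$, lies in $\mathcal I\hat R$. By F3, $g\theta^N\in\mathcal I$ with $g$ nonzero at the vertex. Taking $q=g$ in (6) gives $\int g^2\theta^N\,dm=0$.

As $\theta^N>0$ on the open face, vertex $j$ is not in $Y$. This holds for every $j\in S$, contradicting Section 3.2. It remains to show that $\mathcal I\ne0$.

## 3.4 The ideal is nonzero

Suppose $\mathcal I=0$, and fix $j\in S$, to be chosen below from the designs alone. Replace each $y_i$ by $y_i-X_i\beta_j$ and each $X_i$ by $X_iA_j^{-1/2}$. This leaves the family $\{D_u\}$ unchanged and arranges that $A_j=I$ and $b_j=0$. For each fixed value of the original $b_j$, it is an affine bijection of the other $b_i$, so it preserves null sets.

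**A linear system.** Let $W$ be the set of real combinations $L$ of $1$ and the $\tilde\partial_i$ such that $L\circ t^N\in\hat{\mathcal M}$ for some $N$. It is a vector space, and $1\notin W$ by F1. So some linear functional vanishes on $W$ and sends $1$ to $1$. Let it send $\tilde\partial_i$ to $\alpha_i$.

We exhibit two kinds of element of $W$. By (7), the constant term of $D_u$ is one:

$$\sum_{i\in S'}(u^\top b_i)\,\tilde\partial_i+u^\top b_0\in W.$$

Next, $\beta=\sum_{l\in S'}\theta_lb_l$ modulo $\mathfrak m^2$. Define

$$\omega_l(B)=(v^\top b_l)(u^\top Bb_l)-(u^\top b_l)(v^\top Bb_l).$$

Then, modulo $\hat{\mathcal L}\mathfrak m^2$,

$$[D_u,D_v]=\sum_{l\in S'}\theta_l\Big\{\sum_{i\in S'}\omega_l(A_i)\,\partial_i+\omega_l(A_0)\Big\}.$$

Move $\theta_l$ to the right, using $\theta_l\partial_i=\partial_i\circ\theta_l-\mathbf 1\{i=l\}\theta_l$. By (7),

$$\sum_{i\in S'}\omega_l(A_i)\,\tilde\partial_i+\omega_l(A_0-A_l)\in W.$$

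Now apply the functional to both kinds of element, for all $u$ and $v$. Put $\gamma_i=a_i+\alpha_i$ for $i\in S'$, and $\gamma_i=a_i$ for $i\notin S$. Put

$$C=A_0+\sum_{i\in S'}\alpha_iA_i=a_jI+\sum_{i\ne j}\gamma_iA_i.$$

Each $b_l$ is nonzero by G1, so we obtain

$$\sum_{i\ne j}\gamma_ib_i=0,\qquad b_l\text{ is an eigenvector of }C-A_l\text{ for each }l\in S'.\tag{8}$$

We show that the outcomes for which (8) has a solution $\alpha$ form a null set. Call a matrix *scalar* if it is a multiple of $I$. The eigenvectors of a non-scalar symmetric matrix lie in finitely many proper subspaces.

**Proportional faces.** If the $A_i$, $i\in S$, are proportional, take any $j\in S$. Then $C-A_l$ differs by a scalar matrix from the non-scalar $A_0$. So $b_l$ is an eigenvector of $A_0$, which is a null event.

**Other faces.** Now some $A_l$, $l\in S'$, is non-scalar, whichever $j$ we choose. If $|S|\le3$, take any $j$. If $|S|\ge4$, choose $j$ so that some difference $A_l-A_{l'}$, with $l,l'\in S'$, is not a multiple of $A_j$.

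Such a choice exists. If it did not, label four types so that $A_1$ and $A_2$ are not proportional. Then $A_3-A_4$ is a multiple of both, so $A_3=A_4$. Both $A_1-A_3$ and $A_2-A_3$ are multiples of $A_4=A_3$. This makes $A_1$ and $A_2$ proportional, a contradiction.

We count dimensions using the fact that a semialgebraic family of sets of codimension greater than $p$, indexed by a set of dimension at most $p$, has null union (Bochnak, Coste and Roy, 1998). Every solution of (8) falls under one of three cases.

1. *$\gamma=0$.* Then $C$ is scalar, so some $b_l$ is an eigenvector of a fixed non-scalar $A_l$. This is a null event.

2. *$\gamma\ne0$ and no $C-A_l$ is scalar.* For fixed $\alpha$, each $b_l$, $l\in S'$, lies in one of finitely many nonzero proper subspaces. On each product of these subspaces, with the remaining $b_i$ unrestricted, $\sum\gamma_ib_i$ is not identically zero. So (8) has codimension at least $|S'|+1$, while $\alpha$ has only $|S'|$ coordinates.

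3. *Some $C-A_l$ is scalar.* Then every $b_{l'}$, $l'\in S'$, is an eigenvector of the fixed matrix $A_l-A_{l'}$. This is a null event unless all these differences are scalar. In that remaining case, $|S'|\le2$ by our choice of $j$, and every $A_{l'}$ is non-scalar. Requiring $C-A_l$ to be scalar confines $\alpha$ to dimension at most one. It also forces $\gamma\ne0$, so the first equation of (8) has codimension $k\ge2$.

There are finitely many faces, so Proposition 3 follows. ∎

## 3.5 The dominating estimator

*Proof of Theorem 1(b).* Say $A_1$ and $A_2$ are not proportional. For all but finitely many positive integers $\ell$, the matrix $A_1+\ell A_2$ is not a multiple of any $A_j$. Take $a=(1,\ell,0,\dots,0)$ for one such $\ell$.

The functions $\sum_rD_rq_r$, with $q_1,\dots,q_k$ polynomials, form a subspace of $C(\Sigma)$. If it contained no strictly positive function, the Hahn–Banach and Riesz theorems would give a probability measure satisfying (5). By Proposition 3, for almost all outcomes there is therefore a polynomial vector $q$ with

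$$\sum_rD_rq_r>1\quad\text{on }\Sigma.\tag{9}$$

For this $q$, (9) persists when the $(A_j,b_j)$ are perturbed slightly. Thus the outcomes for which the $z_j$ are distinct and (9) is solvable form an open set of full measure.

Write $q(\theta)=\mathbb E_\theta Q$, where $Q$ is a function of the types of $d$ draws. Multiply $Q$ by the indicator that $\ell+1$ further draws have types $1,2,\dots,2$, in that order. For $n\ge n_1=d+\ell+1$, average this product over permutations of the sample, and call the result $U$. By Jensen's inequality,

$$\mathbb E_\theta U=\theta^aq(\theta),\qquad\mathbb E_\theta\|\mathbf X^\top\mathbf X\,U\|^2\le Kn^2\theta^a,$$

with $K$ independent of $n$ and $\theta$. Define

$$\delta_n=\hat\beta-\frac{1}{Kn^2}\,\mathbf X^\top\mathbf X\,U.$$

Apply (4) with zero penalty. Since $V_r(\theta^aq_r)=\theta^aD_rq_r$, (9) gives

$$\mathbb E_\theta\big[U^\top\mathbf X^\top\mathbf X(\hat\beta-\beta)\big]=\sum_rV_r(\theta^aq_r)\ge\theta^a.$$

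Consequently

$$\operatorname{Risk}(\delta_n,\theta)-\operatorname{Risk}(\hat\beta,\theta)\le-\frac{2\theta^a}{Kn^2}+\frac{\theta^a}{Kn^2},$$

which is (2).

Finally, surround the $z_j$ by small disjoint neighborhoods. Compute $U$ from the labels of the neighborhoods, and $\hat\beta$ and $\mathbf X^\top\mathbf X$ from the actual data. Conditioning on the labels shows that $\mathbb E_P[U^\top\mathbf X^\top\mathbf X(\hat\beta-\beta)]$ is given by the finite-frame formula, with $(A_j,b_j)$ replaced by its conditional mean in the $j$th neighborhood. For small enough neighborhoods (9) still holds, and so does the second-moment bound after enlarging $K$. ∎

# 4 General frames

We now prove Theorem 2. Vertices may be singular, so we replace the expansion at a vertex by a comparison of moments of the highest order.

## 4.1 Functions of moments

Write $T=(A,b)\in\mathbb R^d$, where now $d=k(k+3)/2$, and write $T_0=(A_0,b_0)$. Let $R_r$ be the algebra of functions on $\mathcal P$ generated by $1/\det H$ and the moments of $T$ of order at most $r$. Put $R=\bigcup_rR_r$.

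These functions are weakly continuous, and rational along each segment of $\mathcal P$. It follows that $R$ is a domain and that each nonzero element has a closed, nowhere dense zero set.

Let $\partial_1,\dots,\partial_d$ now denote derivatives along exponential tilts by the coordinates of $T$. They commute and map $R_r$ into $R_{r+1}$. For vectors $\xi,\zeta$ with $d$ entries in $R$, put

$$V_\xi=\sum_i\xi^i\partial_i,\qquad D_\xi=V_\xi+\xi\cdot T_0,\qquad[\xi,\zeta]=V_\xi\zeta-V_\zeta\xi,\qquad\operatorname{div}\xi=\sum_i\partial_i\xi^i.$$

Then

$$[D_\xi,D_\zeta]=D_{[\xi,\zeta]},\qquad\operatorname{div}[\xi,\zeta]=V_\xi\operatorname{div}\zeta-V_\zeta\operatorname{div}\xi.\tag{10}$$

The operator $D_u$ of Section 2 corresponds to the vector $\xi_u$ defined by $\xi_u\cdot T=u^\top(b-A\beta)$, which has entries in $R_1$. Differentiating $P[s]=0$ gives $\partial_i\beta=P[T^iH^{-1}s]$, and hence

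$$\operatorname{div}\xi_u=-P[u^\top AH^{-1}s].$$

## 4.2 Eliminating the derivatives

Let $E$ be the common row space in (C), and let $A,A'$ be the two Gram matrices there. The matrix $\Gamma(P)=(A-A')H^{-1}$ maps $E$ into $E$. Mix a point mass at a cluster of design $X$ with a vanishing amount of a fixed population. The Schur complement formula shows that $\Gamma|_E$ tends to $I-A'A^{-1}$, with the inverse taken on $E$. This limit is not scalar.

We can therefore choose $b_*\in E$ and vectors $u,v$ such that

$$u^\top b_*=1,\qquad v^\top b_*=0,\qquad v^\top\Gamma(P)\,b_*\not\equiv0.\tag{11}$$

Define $\zeta_1=[\xi_u,\xi_v]$ and $\zeta_{j+1}=[\xi_u,\zeta_j]$. The entries of $\zeta_j$ lie in $R_{j+1}$.

Applying $V_u$ to a moment multiplies its integrand by $u^\top s$. Differentiating the $\beta$ and $H$ inside an integrand introduces only second moments. Induction using (10) therefore gives

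$$\operatorname{div}\zeta_j-P[g_j]\in R_{j+1},\tag{12}$$

where, as a function of the cluster,

$$g_j=(u^\top s)^{j-1}\big\{(v^\top s)(u^\top AH^{-1}s)-(u^\top s)(v^\top AH^{-1}s)\big\}.$$

Notice that $g_j$ vanishes for a single row, because $s$ and $AH^{-1}s$ are then parallel.

Let $J\le d+1$ be the first index at which $\zeta_1,\dots,\zeta_J$ are linearly dependent over the fraction field of $R$. Cramer's rule gives $\sum_{j\le J}c_j\zeta_j=0$, with $c_j\in R_{J+1}$ and $c_J\ne0$. Put

$$\Phi=\sum_jV_{\zeta_j}c_j=-\sum_jc_j\operatorname{div}\zeta_j,$$

where the second form comes from taking the divergence of the relation. The function $\Phi$ does not involve $T_0$. By the product rule,

$$\sum_jD_{\zeta_j}(c_jf)=\Phi f\qquad(f\in R).\tag{13}$$

## 4.3 The remaining function is nonzero

Suppose $\Phi\equiv0$. By (12), $c_JP[g_J]\in R_{J+1}$. Since $R$ is a domain, we can fix a population $P$ at which both $c_J$ and $v^\top\Gamma b_*$ are nonzero.

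Differentiate along $(1-t)P+t\delta_z$ at $t=0$, where $\delta_z$ is the point mass at $z$. The derivative of any element of $R_{J+1}$ is a polynomial of degree at most $J+1$ in $T(z)$. The derivative of $c_JP[g_J]$ is $c_J(P)g_J(z)$ plus such a polynomial. Hence $g_J$ agrees on $\mathcal Z$ with a polynomial of degree at most $J+1$ in $(A,b)$.

For each of the two designs in (C), $b$ ranges over an open subset of $E$, so this agreement extends to all $b\in E$. Compare the terms of degree $J+1$ in $b$. In a polynomial of total degree at most $J+1$, they cannot depend on $A$. Subtracting the identities for the two designs gives

$$(u^\top b)^{J-1}\big\{(v^\top b)(u^\top\Gamma b)-(u^\top b)(v^\top\Gamma b)\big\}=0\qquad(b\in E).$$

At $b=b_*$, (11) turns this into $v^\top\Gamma b_*=0$, a contradiction. So $\mathcal N=\{\Phi=0\}$ is closed and nowhere dense.

## 4.4 The prior is concentrated on its zero set

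By (10), each $D_{\zeta_j}$ is an iterated commutator of $D_u$ and $D_v$. Collect the terms of (13) according to their leftmost operator, and take $f=\Phi\,(\det H)^L$. This gives $p,p'\in R$ with

$$D_up+D_vp'=\Phi^2(\det H)^L.\tag{14}$$

The number of differentiations and multiplications used is bounded in terms of $k$. We can therefore choose $L$, depending only on $k$, to clear every denominator. Then $p$ and $p'$ are polynomials in the moments of $T$, of degree at most some $n_0(k)$.

For $n\ge n_0$, both are expectations of bounded functions of the sample. Integrate (4) against $\Pi$, which the assumption $\int\|\beta\|\,d\Pi<\infty$ permits, and condition on the sample. Since the posterior mean solves (1), the left side of (14) integrates to zero. Thus $\Phi=0$ almost surely under $\Pi$. ∎

# 5 Discussion

The distinction between rows and clusters comes down to whether a unit's score $s$ is an eigenvector of its leverage matrix $AH^{-1}$. It is for a single row, and for clusters with proportional Gram matrices. In those cases a simple reweighting of a Dirichlet prior has a ridge posterior mean.

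Under (C), no prior of full support has this property, subject to the integrability and sample-size conditions of Theorem 2. Improper priors offer no escape. If a first batch of data makes such a prior proper, with a finite mean for $\beta$, then Theorem 2 applies to that posterior, with the batch absorbed into $(A_0,b_0)$.

The results have limits:

- Theorem 1 requires every cluster to have full rank, and its dominating estimator uses approximate knowledge of the frame.
- Its exceptional set cannot be removed. If all the $\beta_j$ coincide, OLS has zero risk.
- It concerns the whole coefficient vector. As our example shows, individual coefficients may remain admissible.
- The separation argument gives no numerical values for $c$ or $n_1$.

The improvement we prove is of order $n^{-2}$, while the risk of OLS is typically of order $n^{-1}$. Cluster-robust OLS therefore keeps its large-sample justification. Under the conditions of Theorem 2, however, a Bayesian who rules out no open set of populations must expect to differ from it in finite samples.
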